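# When symmetric observations have symmetric causal explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search for causal explanations is easier if the symmetries of the data can be imposed on the model. William *et al.* showed that this is not legitimate for the rotations of the triangle network, and asked for which scenarios and symmetries it is. We answer this question for every symmetry group of every connected network in which two parties share at most one source. Symmetric observations always have a symmetric explanation if and only if the group fixes every cycle node by node and satisfies an elementary closure condition. Whenever a cycle is moved, we construct symmetric classical correlations that no symmetric model reproduces, even approximately, in any theory obeying no-signaling and independence. On every ring, including the triangle, one distribution has all the symmetries of the network while its explanations have none.

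## I. Introduction

Faced with symmetric data, one is tempted to consider only symmetric mechanisms. With a single source this costs nothing, because the source can assign roles to the parties at random [1], although the dimension may have to grow [2]. With several independent sources, no node can make that choice for everybody.

The triangle network shows that the difficulty is real. After numerical indications for classical models [3], William *et al.* [4] exhibited a permutation-invariant classical distribution on three bits that identical sources and identical devices cannot produce in any no-signaling theory. They asked whether this happens always, or whether some scenarios and symmetries escape it. They also left open the treatment of sources and devices that are invariant under exchanges of their ports. We know of no extension of their theorem to other networks or groups. Invariant decompositions of tensors do exist in great generality [5], but they do not respect the normalization required of a causal model.

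In this work we give a necessary and sufficient condition. It covers all groups of automorphisms of all connected networks with no double common source [6], a class that contains every network of bipartite sources. The proof is analytic.

Several ingredients come from earlier work. We use inflation [7] in its theory-independent form [8], and the observation of Beigi and Renou [9] that in these networks the observed covariances determine those of an inflation. Our contradiction involves a conserved charge, as in token counting [6]. It is inspired by the fact that fractional density and bounded charge fluctuations force translation symmetry to break [10]. That gaps in a Fourier transform make information invisible to correlations is also well known [11]. We combine these ideas with additive secret sharing, so that each cycle stores a number that is invisible in the network but can be read in an inflation.

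## II. Observations versus realizations in networks

A *network* $\mathcal N$ is a finite connected bipartite graph. Its nodes are $n$ parties and some sources, and we call its edges *links*. Each source feeds at least two parties. Two parties are *neighbors*, $u\sim v$, if they share a source. **Throughout, two parties share at most one source.**

Let $G$ be a group of automorphisms of $\mathcal N$ that send parties to parties. An automorphism is determined by its action on the parties. All parties have the same outcome set $O$, finite unless stated otherwise. A distribution is *$G$-invariant* if permuting the parties by elements of $G$ leaves it unchanged.

As in Ref. [4], a *realization* assigns a finite-dimensional real space $X_e$ with a discarding functional $\mathbf 1_e$ to each link, a state $\omega_s\in\bigotimes_{e\ni s}X_e$ to each source, and effects $f_v^a\in\bigotimes_{e\ni v}X_e^*$ to each party. They satisfy

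$$
\Big(\bigotimes_{e\ni s}\mathbf 1_e\Big)(\omega_s)=1,\qquad
\sum_a f_v^a=\bigotimes_{e\ni v}\mathbf 1_e,\qquad
p(\mathbf a)=\Big(\bigotimes_v f_v^{a_v}\Big)\Big(\bigotimes_s\omega_s\Big).
\tag{1}
$$

We require nonnegative probabilities in every *wiring*. A wiring takes finitely many copies of the sources and devices, plugs each device port into its own source port of the same type, and discards the unused source ports. This is the consistency condition under which states and effects generate a generalized probabilistic theory (cf. Ref. [12]).

A distribution is *classical* if it can be produced with sources that are independent random variables. Finite-valued variables suffice [13], so classical distributions have realizations.

In a general realization each link is its own type. A realization is *$G$-symmetric* if links in one orbit have the same type, and moving each factor $e$ to $ge$ turns $\omega_s$ into $\omega_{gs}$ and $f_v^a$ into $f_{gv}^a$, for all $g\in G$. The symmetric models of Ref. [4] are those for the rotations of the triangle.

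This condition is imposed one node at a time. Let $\overline G$ consist of the automorphisms that agree, on the links at each node, with some element of $G$, which may depend on the node. A $G$-symmetric realization is automatically $\overline G$-symmetric. We call $G$ *closed* if $\overline G=G$. The full automorphism group is always closed.

**Theorem 1.** *The following are equivalent.*

*(a) Every $G$-invariant classical distribution has a $G$-symmetric realization.*

*(b) Every $G$-invariant distribution that has a realization has a $G$-symmetric one.*

*(c) $G$ is closed and fixes every node that lies on a cycle of $\mathcal N$.*

For example, the three conditions hold for every tree with its full automorphism group. They fail for every nontrivial group if all parties lie on cycles, as in rings, grids and complete graphs.

The negative part needs much less than Eq. (1). An *inflation* is a finite bipartite graph $I$ with a projection to $\mathcal N$ that is bijective on the links at each party and injective on the links at each source. A set of parties, together with its sources, spans a sub-inflation. An *inflation model* of $p$ assigns a law $P_I$ to the outcomes of each inflation, up to isomorphism, so that:

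1. the marginal on a set of parties is the law of the sub-inflation it spans;
2. sets of parties with no common source are independent;
3. $P_{\mathcal N}=p$.

These are the principles of no-signaling and independence. For a subgroup $H\le G$, the model is *$H$-covariant* if composing the projection with an element of $H$ never changes $P_I$. Every $H$-symmetric realization gives such a model, and so would infinite-dimensional or non-locally-tomographic ones.

A *loop* is a tuple $c=(c_t)_{t\in\mathbb Z_k}$ that lists in order the parties of a cycle, and in which only consecutive parties are neighbors. Necessarily $k\ge3$. Changing the starting point or the direction gives a different loop.

**Theorem 2.** *Let $\mathcal C$ be a $G$-orbit of loops. There are $\varepsilon>0$ and a $G$-invariant classical distribution $p$, with finitely many outcomes, with the following property. If a distribution within total variation distance $\varepsilon$ of $p$ has an $H$-covariant inflation model, for some $H\le G$, then the sizes of the $H$-orbits in $\mathcal C$ have greatest common divisor $1$.*

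The dihedral group of a ring acts freely on its loops, so every $H$-orbit has size $|H|$. This gives the following.

**Corollary 3.** *On every ring of $n\ge3$ parties there is a classical distribution, invariant under all rotations and reflections, no realization of which is symmetric under any nontrivial rotation or reflection.*

Let us deduce (a)$\Rightarrow$(c) from Theorem 2. Suppose that $G$ moves a node on a cycle. Choose a link of that cycle at that node, and a shortest cycle through the link. Its parties form a loop, since a source shared by nonconsecutive parties would give a shorter cycle through the link. The group cannot fix all these parties, for it would then fix the sources between them too. So the orbit $\mathcal C$ has at least two elements, and Theorem 2 with $H=G$ contradicts (a).

The need for closure is elementary; a similar effect is noted in Ref. [5, Remark 12]. Let each source draw a uniform element of $G$. Party $v$ outputs $\rho v$ if all its sources drew the same $\rho$, and $\bot$ otherwise. This distribution is $G$-invariant. By connectedness, its possible outcomes without $\bot$ are exactly the maps $v\mapsto\rho v$ with $\rho\in G$. Hence it is not invariant under any larger group, and (a) forces $\overline G=G$.

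The implication (b)$\Rightarrow$(a) is immediate. Sections III and IV prove Theorem 2, and Sec. V proves (c)$\Rightarrow$(b).

## III. Proof via counterexamples

Let $m=|\mathcal C|$ and let $k$ be the number of parties in a loop of $\mathcal C$. We first build a distribution $q$ whose outcomes are labeled by names of loops and sources, so that $G$ also acts on the labels. The labels are removed in Sec. IV.

### The distribution

Write $s(c,t)$ for the source shared by $c_t$ and $c_{t+1}$, and $\sigma(x)$ for the sum of the entries of a vector. Choose integers $j_c$ for $c\in\mathcal C$, and $\eta_{uv}$ for ordered pairs of neighbors, such that

$$
n\sum_{c:\,c_0=v}j_c+\sum_{u\sim v}(\eta_{vu}-\eta_{uv})=1
\qquad\text{for every party }v.
\tag{2}
$$

To do so, take any $j$ with $\sum_c j_c=1$. The numbers $1-n\sum_{c:c_0=v}j_c$ then sum to zero, so they are the net outflows of an integer flow on a spanning tree of the neighbor graph.

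For a small $\theta>0$, let $\varphi(x)$ be the probability density proportional to $[\sin(\pi\theta x/2)/x]^4$. It decays as $x^{-4}$, and its Fourier transform vanishes outside $[-\theta,\theta]$. The sources draw the following independent variables.

- Each source $s$ draws a uniform *index* $\iota_s\in\{0,\dots,k\}$.
- For each $c$ and $t$, the source $s(c,t)$ draws $x_{c,t}\in\mathbb Z^{k+1}$ with probability proportional to $\prod_{l=0}^k\varphi(x_{c,t}[l])$, subject to $\sigma(x_{c,t})\equiv j_c\pmod m$.
- For each ordered pair of neighbors, their common source draws $y_{uv}\in\mathbb Z$ with probability proportional to $\varphi(y_{uv})$, subject to $y_{uv}\equiv\eta_{uv}\pmod{nm}$.

Party $v$ outputs the indices of its sources and the *charge*

$$
b_v=n\sum_{c:\,c_0=v}\sigma(x_{c,0})+\sum_{u\sim v}(y_{vu}-y_{uv}).
\tag{3}
$$

For each loop with $c_t=v$, it also outputs a difference and one *opened* coordinate,

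$$
d_{c,t}=x_{c,t}-x_{c,t-1},\qquad o_{c,t}=x_{c,t}[\iota_{s(c,t)}].
\tag{4}
$$

This defines $q$. All outputs have finite second moments, and

$$
b_v\equiv1\pmod{nm},\qquad \sigma(d_{c,t})\equiv0\pmod m.
\tag{5}
$$

A loop has $k$ sources but $k+1$ coordinates, so at least one coordinate stays unopened. This is what hides the individual $j_c$.

**Lemma 4.** *For small enough $\theta$, the distribution $q$ is invariant under the simultaneous action of $G$ on parties and labels.*

The proof is in Appendix A.

### The inflation

Assume that $q$ has an inflation model that is $H$-covariant, with $H$ acting on labels as well. We show that the sizes of the $H$-orbits in $\mathcal C$ have greatest common divisor $1$.

A set of parties in an inflation is *injectable* if the projection is injective on them and on their sources. Their law is then the corresponding observed marginal. Since there are no double common sources, a set is injectable as soon as its parties have distinct images, and any two whose images are neighbors are themselves neighbors. In particular, any set of mutual neighbors is injectable.

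Give the links distinct powers of two $\beta_{sv}$ as weights. Let $M$ be a large prime, exceeding both $m$ and the total weight. The inflation $\mathcal N_M$ has a copy $(\nu,l)$ of each node $\nu$ for each $l\in\mathbb Z_M$, and joins $(s,l)$ to $(v,l+\beta_{sv})$. The signed weight of a cycle of $\mathcal N$ is nonzero modulo $M$. So each cycle lifts to a single cycle that is $M$ times longer.

Moreover, $\mathcal N_M$ has no cycle with fewer than twelve links. Such a cycle would project to a closed walk without backtracking. By the above, this walk is not a cycle. It therefore splits into two closed walks that each contain a cycle, and cycles of $\mathcal N$ have at least six links.

We compare the assumed model on $\mathcal N_M$ with the classical construction run on $\mathcal N_M$.

**Lemma 5.** *In the assumed model, the parties of each source report the same index, and these indices are independent and uniform. Conditioned on any values of all the indices, every linear identity among the outputs that holds in the classical construction holds almost surely.*

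*Proof.* Reports agree because pairs of neighbors are injectable.

Let $U$ be one party or a pair of neighbors, and let $s$ be a source not attached to $U$. Some party of $s$ shares no source with $U$. Otherwise two parties of $s$ would close a cycle with at most eight links. Hence the outcomes of $U$ are independent of the whole collection of indices of sources not attached to $U$. The indices at a single party are independent and uniform, so the same follows for all indices.

Now condition on all indices. The law of $U$ is its marginal under $q$, conditioned on its own indices. If $u$ and $w$ are distinct and not neighbors, the outcome of $u$ is independent of the outcome of $w$ and the indices not at $u$, taken jointly. So $u$ and $w$ remain independent after conditioning.

Thus all conditional two-party laws coincide with the classical ones. Any linear combination of outputs has the same conditional second moment in both models. If it vanishes in one, it vanishes in the other. ∎

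### The contradiction

Call $k+1$ consecutive parties on the lift of $c$, starting at a copy of $c_0$, a *segment*. Only consecutive parties of a segment share a source. Indeed, neighbors project to neighbors, and each party has exactly one neighbor above each neighbor of its image. So the sub-inflation spanned by a segment depends only on $c$.

Choose one segment for each $c\in\mathcal C$, with no source common to two of them. This is possible for large $M$: each loop has $M$ segments, and each choice excludes a number of others that is bounded independently of $M$.

Number the parties on the lift of $c$ by $t=0,\dots,kM-1$, starting with the chosen segment. Let $d_c(t)$ and $o_c(t)$ be their outputs (4) for this loop. Let $E_c$ be the event that, for $t=0,\dots,k$, party $t$ reports index $t$ for the source it shares with party $t+1$. Define

$$
\hat x_c[t]=o_c(t)-\sum_{t'=1}^{t}d_c(t')[t]\quad(0\le t\le k),
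\qquad J_c=\sigma(\hat x_c)\bmod m.
\tag{6}
$$

By Lemma 5, the event $E=\bigcap_cE_c$ has positive probability.

In the classical construction, on $E$, the vector $\hat x_c$ is the one drawn between parties $0$ and $1$. Adding differences recovers all later vectors. When the charges (3) are summed over $\mathcal N_M$, the $y$ variables cancel. Therefore

$$
\sum_{v\in\mathcal N_M}b_v
=n\sum_{c\in\mathcal C}\sum_{l=0}^{M-1}
\sigma\Big(\hat x_c+\sum_{t=1}^{lk}d_c(t)\Big).
\tag{7}
$$

Apply Lemma 5 to each assignment of indices that satisfies $E$. It shows that Eq. (7) holds almost surely on $E$ in the assumed model too. By Eq. (5), it reduces modulo $nm$ to $nM\equiv nM\sum_cJ_c$. Since $M$ is coprime to $m$,

$$
\sum_{c\in\mathcal C}J_c\equiv1\pmod m
\qquad\text{almost surely on }E.
\tag{8}
$$

On the other hand, $E_c$ and $J_c$ depend only on the segment of $c$, and the segments are independent. So the $J_c$ are independent given $E$. By covariance, $J_c$ and $J_{hc}$ have the same conditional law for $h\in H$. With positive probability, $J$ is therefore constant on every $H$-orbit.

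The greatest common divisor of the orbit sizes then divides $\sum_cJ_c$. It also divides $m$, so by Eq. (8) it equals $1$.

## IV. Removing the labels

Theorem 2 concerns permutations of the parties alone, so we replace names by random tags. Each unordered pair of neighbors receives a tag $\lambda_{uv}$ from its common source. For each $c$ and $t$, the source $s(c,t)$ also draws a tag $\mu_{c,t}$. All tags are independent and uniform in $[0,1]$.

Party $v$ now outputs $b_v$, the unordered set of pairs $(\lambda_{uv},\iota_s)$ with $s$ the source it shares with $u\sim v$, and the unordered set of *records*

$$
\big(t,\ \lambda_{c_{t-1}v},\ \lambda_{vc_{t+1}},\ \mu_{c,t-1},\ \mu_{c,t},\ d_{c,t},\ o_{c,t}\big),
\qquad c\in\mathcal C,\ c_t=v.
\tag{9}
$$

No party, source or loop is named. By Lemma 4, the resulting classical distribution $p^*$ is $G$-invariant.

**Lemma 6.** *If $p^*$ has an $H$-covariant inflation model, then so does $q$.*

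The proof, in Appendix B, recovers the names from the tags in a way that respects no-signaling.

*Proof of Theorem 2.* Identify the outcome space of $p^*$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $p_l$ be the distribution obtained when each party keeps its first $l$ bits. It is classical and $G$-invariant.

Suppose that the theorem fails for $p=p_l$ and $\varepsilon=1/l$, for every $l$. Then some distribution within $1/l$ of $p_l$ has an $H_l$-covariant model, where the orbit sizes of $H_l$ have a common divisor greater than $1$. Pad all outcomes with zeros.

There are finitely many subgroups and countably many inflations, and $\{0,1\}^{\mathbb N}$ is compact. Along a subsequence, $H_l=H$ is therefore constant and every $P_I$ converges weakly. Marginalization, independence and covariance survive the limit, and $P_{\mathcal N}$ converges to $p^*$. So $p^*$ has an $H$-covariant model. This contradicts Lemma 6 and Sec. III. ∎

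## V. Existence of symmetric realizations

We now prove (c)$\Rightarrow$(b). Assume (c), and take a realization of a $G$-invariant distribution $p$.

Let $R$ be the subgraph of nodes fixed by all of $G$. It contains every cycle. It is nonempty, because the center of a tree is fixed when parties are sent to parties. It is also connected. On a path between fixed nodes, each link either lies on a cycle or separates the endpoints. The separating links occur in the same order on every such path, so they are fixed too.

The rest of the network thus consists of trees hanging below nodes of $R$. Closure has two consequences.

- For $g\in G$ and $r\in R$, the automorphism that acts as $g$ below $r$, and trivially elsewhere, belongs to $G$. These automorphisms form a subgroup $G^r$.
- If $g$ fixes a link $e$ below $r$, the automorphism that acts as $g$ below $e$, and trivially elsewhere, belongs to $G^r$.

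Contract the tensor of $r$ with everything below it. The result has open indices for the links of $r$ within $R$ and for the outcomes of the parties involved. Let $\tau_r$ be its average over $G^r$, which acts by permuting outcomes.

Contracting the $\tau_r$ along $R$ gives $p$, by invariance. Any wiring of copies of the $\tau_r$ gives a mixture of permuted laws of wirings of the original realization, so it is nonnegative. It remains to split $\tau_r$ into symmetric states and effects. We use the nested minimal subspaces familiar from tree tensor formats [14].

For a link $e$ below $r$, let $V_e$ be the set of parties below $e$. Let $W_e\subseteq\mathbb R^{O^{V_e}}$ be spanned by the slices of $\tau_r$ obtained by fixing every index except the outcomes of $V_e$. It contains the marginal $\pi_e$ of $p$ on $V_e$.

Each $g\in G$ maps $W_e$ to $W_{ge}$ and $\pi_e$ to $\pi_{ge}$. By the second consequence of closure, the stabilizer of $e$ acts trivially on $W_e$. So the spaces $W_e$ in one orbit are canonically identified.

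Keep the original spaces on the links within $R$. On the other links, set

$$
(X_e,\mathbf 1_e)=
\begin{cases}
(W_e,\ \sigma)&\text{if the lower end of $e$ is a party},\\
(W_e^*,\ \pi_e)&\text{if the lower end of $e$ is a source}.
\end{cases}
\tag{10}
$$

Consider a node outside $R$, with upper link $e$ and lower links $e_1,\dots,e_l$. Slices of slices are slices, which gives the inclusions used next.

*If the node is a source,* then $W_e\subseteq\bigotimes_iW_{e_i}$. Take this inclusion, seen as an element of $W_e^*\otimes\bigotimes_iW_{e_i}$, as its state. It is normalized because $\sigma(\pi_e)=1$.

*If the node is a party,* then $W_e\subseteq\mathbb R^O\otimes\bigotimes_iW_{e_i}$. Take the map $\xi\mapsto\xi(a,\cdot)$ as its effect for outcome $a$. Normalization is the identity

$$
\sum_a\xi(a,\cdot)=\sigma(\xi)\bigotimes_i\pi_{e_i},\qquad \xi\in W_e.
\tag{11}
$$

Before averaging, every slice satisfies it, because summing a party's effects discards all its ports. Averaging preserves it, because $p$ is invariant.

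To a node $r\in R$ assign $\tau_r$, viewing the outcomes below each lower link $e$ as an index in $W_e$. It is normalized for the same reasons. All these tensors are $G$-symmetric, and contracting a node $r$ with its trees returns $\tau_r$. Hence they produce $p$.

Finally, take any wiring of the new tensors. Attach a party to each unused source port whose type lies outside $R$, feed its other ports with fresh sources, and repeat. This terminates, since each node outside $R$ has exactly one upper link and $G$ preserves depth. Summing over the added outcomes recovers the original wiring.

In the completed wiring, every copy of a node $r$ carries a full set of trees. By symmetry of the tensors, it contracts to $\tau_r$. So all probabilities are nonnegative, which completes the proof of Theorem 1. ∎

## VI. Discussion

The effect found in Ref. [4] is not special to the triangle or to rotations. Apart from closure, the only obstruction to a symmetric explanation is a cycle that the group moves, and every such cycle is an obstruction. In a network where all parties lie on cycles, no nontrivial permutation symmetry can safely be imposed when searching for explanations of arbitrary data.

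Three questions remain.

First, our alphabets and the tolerance $\varepsilon$ come from compactness. The example of Ref. [4] is binary, and we do not improve its numerical thresholds. The smallest alphabet for a given network and group is unknown.

Second, the realizations of Sec. V live in a theory built for the purpose. They show that no further theory-independent counterexample exists, but they need not be classical or quantum.

Third, the criterion must change when double common sources are allowed. With sources $ABC$ and $BCD$, exchanging $B$ and $C$ moves a cycle. Yet one source can assign these two roles at random, so every invariant classical distribution has a symmetric model.

## Appendix A: Symmetry of the example distribution

We prove Lemma 4. Renaming by $g\in G$ replaces $(j,\eta)$ by another solution $(j',\eta')$ of Eq. (2). It suffices to show that these finitely many solutions give the same law for each fixed value of the indices.

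Collect all $x$ and $y$ variables in a vector $z\in\mathbb Z^D$. Its law is proportional to $\Phi(z)=\prod_l\varphi(z_l)$ on a coset $z_0+\Lambda$. Here $\Lambda$ is defined by $\sigma(x_{c,t})\equiv0\pmod m$ and $y_{uv}\equiv0\pmod{nm}$. Since $\Lambda\supseteq nm\mathbb Z^D$, the dual lattice satisfies $\Lambda^*\subseteq(nm)^{-1}\mathbb Z^D$. With the indices fixed, the outputs (3) and (4) are a linear function $Az$.

Define $\delta\in\mathbb Z^D$ as follows. For each $c$, choose a coordinate that no source on $c$ opens, and shift it by $j'_c-j_c$ in every $x_{c,t}$. Shift $y$ by $\eta'-\eta$. Differences and opened coordinates are unchanged, and so are the charges, by Eq. (2). Thus $A\delta=0$. The coset for $(j',\eta')$ is $z_0+\delta+\Lambda$.

Choose $\theta$ so that $nm\,\theta\max(1,\|\delta\|_1)<1$ for all the finitely many $\delta$ that occur. Put $\widehat\Phi(\xi)=\int\Phi(z)e^{2\pi i\xi\cdot z}\,dz$. Poisson summation gives

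$$
\mathbb E\,e^{2\pi i\xi\cdot z}
=\sum_{\kappa\in\Lambda^*}\widehat\Phi(\xi-\kappa)\,e^{2\pi i\kappa\cdot z_0}.
\tag{A1}
$$

The normalization is correct because only $\kappa=0$ contributes at $\xi=0$.

The law of $Az$ is determined by Eq. (A1) for $\xi$ in the row space of $A$. For these $\xi$ we have $\xi\cdot\delta=0$. A nonzero term has $\|\xi-\kappa\|_\infty\le\theta$, so $|\kappa\cdot\delta|<1/(nm)$. But $\kappa\cdot\delta$ is a multiple of $1/(nm)$, so it vanishes. Replacing $z_0$ by $z_0+\delta$ therefore changes no term. ∎

## Appendix B: Recovering names from tags

We prove Lemma 6. A *cover* is an inflation, possibly countably infinite, whose projection is bijective on the links at sources too. Inflation models extend to covers by Kolmogorov's theorem. For an inflation $I$, let $I^+$ be the cover obtained by attaching a new party to each unused source port, new sources to its other ports, and so on.

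**A decoding principle.** Suppose that certain finite connected sub-inflations containing a party $v$ are called its *witnesses*, and that a rule computes a value from the outcomes of each. Both notions must depend only on the isomorphism type of the sub-inflation with $v$ marked. Suppose that in every cover:

1. all witnesses of $v$ almost surely give the same value;
2. for every party $w\ne v$, some witness of $v$ omits $w$.

Then the laws of the values of the parties of $I$, computed in $I^+$, form an inflation model.

To check marginalization, delete a party $w$ from $I$. For each remaining party of $I$, choose a witness in $I^+$ that omits $w$. These witnesses are connected, so they lie in the components of $I^+-w$ that contain a party of $I-w$. The union of those components is also a sub-inflation of $(I-w)^+$, with the same law. By property 1, the same witnesses compute the values in both covers.

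Independence follows because $(I_1\sqcup I_2)^+=I_1^+\sqcup I_2^+$. Note also that $\mathcal N^+=\mathcal N$. We apply this principle twice.

**Naming the neighbors.** In a cover, two neighbors are injectable, so they share exactly one $\lambda$ tag. Distinct neighbors $u,u'$ of $v$ share different tags with $v$:

- If $u\sim u'$, the three parties are injectable, and under $p^*$ no $\lambda$ tag occurs at three parties.
- Otherwise $u$ and $u'$ are independent. Their tags have no atoms, so they share none.

Party $v$ has as many $\lambda$ tags as neighbors. Almost surely, its tags thus correspond bijectively to its neighbors.

A witness consists of $v$ and all but at most one of its neighbors. The rule returns the outcome of $v$ with each tag named after the image in $\mathcal N$ of the corresponding neighbor, the last name being found by elimination. Properties 1 and 2 hold, and on $\mathcal N$ the names are the true ones. We obtain an inflation model of $p^*$ with correctly named $\lambda$ tags. This also names the indices.

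**Naming the loops.** Work in this new model. In a cover, a loop $c$ lifts to infinite lines and to cycles with at least $k$ parties. A *window* consists of $k-2$ or $k-1$ consecutive parties of a lift. Windows are injectable, because only consecutive parties of $c$ are neighbors.

A *thread* of a window is a choice of one record (9) at each of its parties such that:

- the record at a copy of $c_t$ has position $t$, and its $\lambda$ tags are named $c_{t-1}$ and $c_{t+1}$;
- the second $\mu$ tag of each record is the first $\mu$ tag of the next.

In the observed distribution, matching $\mu$ tags force all records of a thread to come from a single loop $c'\in\mathcal C$. The names force $c'$ to agree with $c$ at all $k$ positions. So, almost surely, each window has exactly one thread.

Two windows of length $k-1$ that differ by one step overlap in a window of length $k-2$. By uniqueness, their threads agree on the overlap. Consequently all windows of length $k-1$ through $v$ select the same record at $v$, and we name that record $c$.

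A witness is a union of such windows, one for each loop of $\mathcal C$ through the image of $v$. We have just proved property 1. Property 2 holds because deleting another party leaves $v$ in a stretch of at least $k-1$ parties of each lift. On $\mathcal N$ the names are again the true ones.

Forgetting the tags gives an inflation model of $q$. Both decodings commute with renaming by automorphisms, so this model is $H$-covariant if the original one is. ∎
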